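# Analyzing Bisecting $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisecting $k$-means builds a clustering by repeatedly cutting one cluster in two with $2$-means. We determine how well it approximates the optimal $k$-means cost when it is allowed $N$ clusters. In every fixed dimension $d\ge2$, the worst-case ratio is infinite if $N<\lceil k/d\rceil^d$, and it has exact order $1+k/\log(N/k^d)$ once $N$ exceeds a constant multiple of $k^d$. On $n$ data points, $k^d\operatorname{polylog}(n)$ clusters suffice to reach the optimal cost, and the exponent $d$ is necessary even when $n$ is polynomial in $k$. On the line, $O(k)$ clusters give a constant ratio. In unrestricted dimension, the ratio is finite if and only if $N\ge2^{k-1}$. The main tool is a Kraft-type inequality for the tree of splits, proved by induction over intrinsic volumes.

## 1 Introduction

Recursive bisection by $2$-means is the standard top-down method for clustering Euclidean data. It is called bisecting $k$-means in data mining [18], the $2$-means tree in nonparametric learning [20], and tree-structured vector quantization in source coding [4, 16]. Each step solves a small problem, the output is a hierarchy, and a new point is assigned by a sequence of linear tests.

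Every step is chosen to reduce the $k$-means cost. Yet, to our knowledge, no worst-case guarantee compares the result with the optimal $k$-means cost, even if the algorithm may use any number of clusters depending on $k$ and $d$. The obstacle is that cuts are permanent. A cut that helps in one place may divide many optimal clusters elsewhere, and each fragment must then be handled separately. We answer three questions.

- How many clusters are needed for a bounded approximation ratio?
- How quickly does the ratio improve after that point?
- How do the answers depend on the dimension and the sample size?

Earlier analyses use other benchmarks. Nobel and Olshen [15] and Nobel [14] study termination and convergence of greedy growing. Verma, Kpotufe and Dasgupta [20], following work of Dasgupta and Freund [5] on random projection trees, prove geometric decay of the cost with depth for a variant that also splits by distance. They note that a best single split need not remain best over several levels. Their bounds are relative to the diameter of the data, so they give no bound in terms of $k$ and $d$ on the size needed to approach the optimum. Moseley and Wang [13, 21] analyze the algorithm under objectives defined on the whole hierarchy.

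More is known about competing methods. The seeding of $k$-means++ achieves a constant ratio with $O(k)$ centers [1], and Großwendt, Röglin and Schmidt [7] give upper and lower bounds for Ward's bottom-up method. We show that for bisecting $k$-means the critical number of clusters has order $k^d$.

## 2 Organization

Section 3 fixes notation and Section 4 describes the algorithm. Section 5 states the results in fixed dimension, and Section 6 treats unrestricted dimension. Section 7 proves the results of Section 5. The appendix proves the result of Section 6 and covers a second rule for choosing which cluster to split.

## 3 Notation and definitions

A *data set* is a finite set $P\subset\mathbb R^d$ with positive integer multiplicities $w(x)$. Its size is $n=w(P)$. Rescaling $w$ changes neither the algorithm nor its approximation ratio, so our constructions use rational weights.

For nonempty $A\subseteq P$, let $\mu(A)$ be the weighted mean, and let
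$$\operatorname{cost}(A)=\sum_{x\in A}w(x)|x-\mu(A)|^2 .$$
The cost of a partition is the sum of the costs of its parts. We write $\mathrm{OPT}_k(A)$ for the least cost of a partition of $A$ into at most $k$ parts, and $\mathrm{OPT}_k=\mathrm{OPT}_k(P)$. Equivalently, $\mathrm{OPT}_k$ is the minimum of $\sum_x w(x)\operatorname{dist}(x,Z)^2$ over sets $Z$ of at most $k$ centers. The closed ball with center $z$ and radius $\rho$ is $B(z,\rho)$.

## 4 Preliminaries

A *split* of $t\subseteq P$ is a partition into nonempty sets $L$ and $R$. Write $\mu=\mu(t)$, $\mu_L=\mu(L)$, $\mu_R=\mu(R)$, and
$$m=\frac{w(L)w(R)}{w(t)},\qquad v=\mu_R-\mu_L,\qquad \delta=|v| .$$
Note that $m\le\min\{w(L),w(R)\}$. The usual decomposition of a sum of squares [3] shows that the *gain* $\operatorname{cost}(t)-\operatorname{cost}(L)-\operatorname{cost}(R)$ equals
$$m\delta^2=w(L)|\mu_L-\mu|^2+w(R)|\mu_R-\mu|^2. \tag{1}$$
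Let $\Delta^*(t)$ be the largest gain of a split of $t$, with $\Delta^*(t)=0$ for a singleton. The affine function
$$\varphi(x)=|x-\mu_L|^2-|x-\mu_R|^2=2\langle x,v\rangle-\langle\mu_L+\mu_R,v\rangle$$
vanishes on the hyperplane $H$ that bisects the segment $[\mu_L,\mu_R]$ orthogonally.

A *bisecting tree* is obtained by splitting $P$ recursively down to singletons. We write $\Delta(t)$ for the gain at node $t$, and use $\delta(t)$ and $H(t)$ when the node needs to be named. The tree is *exact* if $\Delta(t)=\Delta^*(t)$ everywhere. An *antichain* is a family of disjoint nodes, and a *pruning* is an antichain that covers $P$.

Bisecting $k$-means starts from $\{P\}$ and repeatedly splits the current cluster with the largest $\Delta(t)$. We denote by $\mathcal P_N$ the pruning obtained when there are $N$ clusters, or earlier if only singletons remain. All ties are broken arbitrarily.

**Definition 1 (Approximation ratio).** Let $\mathcal R_d(k,N)$ be the least $\Gamma$ such that $\operatorname{cost}(\mathcal P_N)\le\Gamma\,\mathrm{OPT}_k$ for every data set in $\mathbb R^d$ and every exact tree. It is infinite if no such $\Gamma$ exists.

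## 5 Summary of results

### 5.1 Assumption on the splits

The upper bounds do not require an exact solution of $2$-means.

**Assumption 1.** There is $\kappa\in(0,1]$ such that, at every internal node, $\varphi\le0$ on $L$, $\varphi\ge0$ on $R$, and $\Delta(t)\ge\kappa\Delta^*(t)$.

Exact trees satisfy this with $\kappa=1$, by Lemma 2 below. Running Lloyd's iteration to a fixed point from the best axis-parallel split gives $\kappa=1/d$. Indeed, the gain is a sum over coordinates, each summand is maximized by a threshold split, and Lloyd's iteration does not decrease the gain.

### 5.2 Upper bounds on the cost

**Theorem 1.** Under Assumption 1 there is $C=C(d,\kappa)\ge2$ such that, for all $k\ge1$ and $N\ge Ck^d$,
$$\operatorname{cost}(\mathcal P_N)\le\left(1+\frac{C\min\{k,\log 2n\}}{\log(N/k^d)}\right)\mathrm{OPT}_k .$$
If $d=1$, then also $\operatorname{cost}(\mathcal P_N)\le60\,\mathrm{OPT}_k$.

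No separation or bounded aspect ratio is assumed, and the bound holds for all $k$ simultaneously. A further polylogarithmic factor in $N$ removes the loss in cost altogether.

**Theorem 2.** Under Assumption 1 there is $C=C(d,\kappa)$ such that $\operatorname{cost}(\mathcal P_N)\le\mathrm{OPT}_k$ whenever
$$N\ge Ck^d(\log2n)^{d(d+2)/2}.$$

### 5.3 Lower bounds on the cost

The next two results apply to every pruning. No rule for choosing the next cluster can avoid them.

**Theorem 3.** Let $k>d\ge1$ and $\Gamma\ge1$. There is a data set in $\mathbb R^d$ of size $n\le(k\Gamma)^{C(d)}$ such that, in every exact tree, every pruning with fewer than $\lceil k/d\rceil^d$ parts costs more than $\Gamma\,\mathrm{OPT}_k$.

**Theorem 4.** Let $d\ge2$, $k\ge1$ and $N\ge2k^d$. There is a data set in $\mathbb R^d$ with $\mathrm{OPT}_k>0$ such that, in every exact tree, every pruning with at most $N$ parts costs at least
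$$c(d)\left(1+\frac{k}{\log(N/k^d)}\right)\mathrm{OPT}_k,$$
where $c(d)>0$.

**Corollary 1.** For $d\ge2$, with constants depending only on $d$,
$$\mathcal R_d(k,N)=\infty\quad\text{if }N<\lceil k/d\rceil^d,\qquad\quad \mathcal R_d(k,N)\asymp1+\frac{k}{\log(N/k^d)}\quad\text{if }N\ge Ck^d .$$

**Remark 1.** A constant ratio uniformly in $n$ therefore requires $2^{\Theta(k)}$ clusters, already in the plane. This is consistent with Theorem 2 because Theorem 4 uses very large multiplicities. We do not claim that the power of $\log 2n$, or the dependence of the constants on $d$, is optimal.

### 5.4 Example

The planar case of Theorem 3 shows the mechanism. Place about $k/2$ heavy points on a short horizontal segment. Above it, place about $k/2$ very light copies of these points, far from one another. A good clustering uses one center for each heavy point and one for each copy.

The algorithm first separates the heavy points by nearly vertical lines. Every line passes through every copy. The copies must then be separated again in each strip, which takes about $k^2/4$ clusters. Each additional dimension allows this to be repeated once.

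## 6 Extension to unrestricted dimension

When $d$ may grow with $k$, the threshold can be found exactly.

**Theorem 5.** For $k\ge2$, the quantity $\sup_d\mathcal R_d(k,N)$ is finite if and only if $N\ge2^{k-1}$. In that case it is at most $(400k)^{2k}$.

## 7 Proofs and additional results

We divide the splits into two kinds. Local splits may be numerous, but their total gain is $O(\mathrm{OPT}_k)$. Structural splits may have huge gains, but they occur at only $k-1$ combinations of place and scale. A counting argument then limits the fragmentation that they cause. Assumption 1 is in force in Sections 7.1–7.4.

### 7.1 Consequences of optimality

We test the best split against explicit competitors and use optimality to locate the cut. Klusowski [11] uses these two techniques to control the balance of CART splits.

**Lemma 1.** For every node $t$ and nonempty $A\subseteq t$,
$$w(A)|\mu(A)-\mu|^2\le\Delta^*(t). \tag{2}$$
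Consequently:

(a) $\operatorname{cost}(t)\le\mathrm{OPT}_k(t)+k\Delta^*(t)$.

(b) $\operatorname{cost}(t)\le2d(1+\log n)\Delta^*(t)$.

(c) For every $\rho>0$, $\ \sum_{x\in t,\ |x-\mu|>\rho}w(x)|x-\mu|\le2d^2\Delta^*(t)/\rho$.

(d) $\Delta^*(t')\le2\Delta^*(t)$ for every node $t'\subseteq t$.

*Proof.* Inequality (2) is trivial for $A=t$. Otherwise, apply (1) to the split $(A,t\setminus A)$.

For (a), let the sets $A_i$ form an optimal partition of $t$. Then $\operatorname{cost}(t)=\sum_i\operatorname{cost}(A_i)+\sum_iw(A_i)|\mu(A_i)-\mu|^2$, and (2) bounds each term of the last sum.

For (b), fix a coordinate $j$ and a sign. List the positive values of $\pm(x_j-\mu_j)$, with multiplicity, as $s_1\ge s_2\ge\cdots$. Applying (2) to the points with value at least $s_i$ gives $is_i^2\le\Delta^*(t)$. Sum the resulting bounds on $s_i^2$ over $i$, coordinates and signs.

For (c), let $A=\{x\in t:\pm(x_j-\mu_j)>\rho/\sqrt d\}$ and $S=\sum_{x\in A}w(x)|x_j-\mu_j|$. If $A$ is nonempty, (2) gives $\Delta^*(t)\ge S^2/w(A)\ge S\rho/\sqrt d$. Every point in the sum in (c) belongs to one of these $2d$ sets, for a coordinate with $|x-\mu|\le\sqrt d\,|x_j-\mu_j|$. Adding the bounds proves (c).

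For (d), the gain of a split $(L',R')$ of $t'$ is the minimum over $z$ of $w(L')|\mu(L')-z|^2+w(R')|\mu(R')-z|^2$. Take $z=\mu(t)$ and use (2). ∎

The exchange in the next proof is Hartigan's [9]. Telgarsky and Vattani [19] study the gap that it creates between clusters.

**Lemma 2.** For a split of maximal gain, $\varphi<0$ on $L$ and $\varphi>0$ on $R$. Moreover,
$$m|\varphi(x)|\ge\tfrac1{16}\min\{w(x),m\}\,\delta^2\qquad(x\in t).$$

*Proof.* By symmetry take $x\in L$. Put $a=|x-\mu_L|^2$ and $b=|x-\mu_R|^2$. If $a<\delta^2/16$, then $b>9\delta^2/16$, so $b-a>\delta^2/2$.

Otherwise $L\ne\{x\}$. Moving $x$ to $R$ cannot lower the cost, so
$$\frac{w(L)}{w(L)-w(x)}\,a\le\frac{w(R)}{w(R)+w(x)}\,b .$$
Since $1/m=1/w(L)+1/w(R)$, this gives $b\ge a(1+w(x)/m)$. Hence $m(b-a)\ge w(x)\delta^2/16$. ∎

The next lemma lets us ignore the order of the splits. It has the flavor of the near-best tree approximation of Binev and DeVore [2].

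**Lemma 3.** Let $\mathcal S$ be any set of internal nodes. If $N-1\ge2|\mathcal S|/\kappa$, then
$$\operatorname{cost}(\mathcal P_N)\le\sum_{t\notin\mathcal S}\Delta(t).$$
In particular, $\operatorname{cost}(\mathcal P_N)\le\operatorname{cost}(\mathcal A)$ for every pruning $\mathcal A$ with $2|\mathcal A|/\kappa\le N$.

*Proof.* We may assume that $N>1$ and that the tree has not been exhausted. Let $\mathcal G$ be the set of $N-1$ nodes split by the algorithm, and let $\tau$ be their smallest gain. By telescoping, $\operatorname{cost}(\mathcal P_N)=\sum_{t\notin\mathcal G}\Delta(t)$.

When a split of gain $\tau$ was selected, every current cluster had $\Delta^*\le\tau/\kappa$. By Lemma 1(d),
$$\Delta(t)\le2\tau/\kappa\qquad(t\notin\mathcal G). \tag{3}$$
With $a=|\mathcal S\cap\mathcal G|$, it follows that
$$\sum_{t\notin\mathcal G}\Delta(t)-\sum_{t\notin\mathcal S}\Delta(t)\le\frac{2\tau}{\kappa}(|\mathcal S|-a)-\tau(N-1-a)\le0 .$$
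For the last claim, let $\mathcal S$ consist of the $|\mathcal A|-1$ strict ancestors of the nodes of $\mathcal A$. ∎

### 7.2 Local and structural splits

Fix an optimal set $Z$ of at most $k$ centers. Let $r(x)=\operatorname{dist}(x,Z)$, let $c(x)$ be a nearest center to $x$, and put $M=32d^2/\kappa$.

**Definition 2.** An internal node is *structural* if $B(\mu,3M\delta)$ contains two centers that are more than $\delta/8$ apart. Otherwise it is *local*.

**Lemma 4.** The gains of the local nodes sum to at most $A_d\,\mathrm{OPT}_k$, where $A_d=4\cdot15^d$.

*Proof.* For $f:P\to\mathbb R^d$, let $\Delta_f(t)=m|\bar f(R)-\bar f(L)|^2$, where bars denote weighted means. Applying (1) to the values of $f$ and telescoping gives
$$\sum_t\Delta_f(t)\le\sum_{x\in P}w(x)|f(x)|^2. \tag{4}$$

Suppose that $f(x)=x-a+e(x)$ on $t$, where $a$ is constant, $|e(x)|\le\varepsilon\delta$ for $|x-\mu|\le\rho$, and $|e(x)|\le\beta|x-\mu|$ elsewhere. Lemma 1(c) and $\Delta^*(t)\le m\delta^2/\kappa$ give
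$$|\bar e(R)-\bar e(L)|\le2\varepsilon\delta+\frac{2\beta d^2\Delta^*(t)}{m\rho}\le\left(2\varepsilon+\frac{\beta M\delta}{16\rho}\right)\delta. \tag{5}$$
If the last bracket is at most $1/2$, then $\Delta_f(t)\ge\Delta(t)/4$. We find such functions for every local node.

**Case I: $r(\mu)\le M\delta$.** Take $f(x)=x-c(x)$ and $a=c(\mu)$, so that $e(x)=c(\mu)-c(x)$. We have $|c(x)-\mu|\le r(\mu)+2|x-\mu|$.

If $|x-\mu|\le M\delta$, both $c(x)$ and $c(\mu)$ lie in $B(\mu,3M\delta)$, and so $|e(x)|\le\delta/8$. Otherwise $|e(x)|\le2r(\mu)+2|x-\mu|\le4|x-\mu|$. The bracket in (5) is therefore $1/4+1/4$. The same $f$ serves all these nodes, so by (4) their total gain is at most $4\,\mathrm{OPT}_k$.

**Case II: $r(\mu)>M\delta$.** For $y\notin Z$, define
$$f_y(x)=(x-y)\,\mathbf 1\{|x-y|\le r(y)/2\},\qquad \nu(dy)=\frac{dy}{\omega_d\,r(y)^d},$$
where $\omega_d$ is the volume of the unit ball.

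Let $y\in B(\mu,r(\mu)/8)$, so that $7/8\le r(y)/r(\mu)\le9/8$. Then (5) applies to $f_y$ with $a=y$, $\rho=r(\mu)/4$, $\varepsilon=0$ and $\beta=3/2$. The bracket is at most $3/8$. This ball of values of $y$ has $\nu$-measure at least $9^{-d}$, and hence
$$\Delta(t)\le4\cdot9^d\int\Delta_{f_y}(t)\,\nu(dy).$$
If $f_y(x)\neq0$, then $|x-y|\le r(x)$ and $r(y)\ge2r(x)/3$. Thus $\int|f_y(x)|^2\nu(dy)\le(3/2)^dr(x)^2$. Integrating (4) bounds the total gain in Case II by $4(27/2)^d\,\mathrm{OPT}_k$. Adding the two cases proves the lemma. ∎

**Lemma 5.** Put $\lambda=1/(448M^2)$ and $J=(1+4/\lambda)^d$. The structural nodes can be assigned to at most $k-1$ balls so that the following hold for each ball $Q$, of radius $\sigma$.

(a) Every node assigned to $Q$ has $\mu_L,\mu_R\in Q$ and $\delta\ge\lambda\sigma$.

(b) The nodes assigned to $Q$ form a union of at most $J$ antichains.

*Proof.* Order the centers by farthest-first traversal [6], so that each $z_i$ is a center farthest from its predecessors. Let $s_i$ be this distance, with $s_1=\infty$. The $s_i$ are nonincreasing, and for every $h>0$ each center is within $h$ of $Z_h=\{z_i:s_i>h\}$. For $i\ge2$, put $Q_i=B(z_i,64Ms_i)$.

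At a structural node take $h=\delta/16$. The two centers in Definition 2 are more than $2h$ apart, so their nearest points in $Z_h$ are distinct. These points lie within $(3M+1)\delta$ of $\mu$. The later one, say $z_i$, satisfies
$$\delta/16<s_i\le(6M+2)\delta\le7M\delta .$$
Both $\mu_L$ and $\mu_R$ are within $(3M+2)\delta\le64Ms_i$ of $z_i$. Assigning the node to $Q_i$ gives (a).

For (b), let $t_1\supsetneq\cdots\supsetneq t_p$ be assigned to $Q$. For $a<p$, let $y_a$ be the mean of the child of $t_a$ that does not contain $t_{a+1}$. Let $y_p$ be the mean of either child of $t_p$. For $b>a$, Assumption 1 puts $y_b$ in the closed half-space bounded by $H(t_a)$ opposite to $y_a$. Hence $|y_a-y_b|\ge\delta(t_a)/2\ge\lambda\sigma/2$.

All the $y_a$ lie in $Q$, so comparing volumes gives $p\le J$. Now group the nodes assigned to $Q$ by their number of ancestors assigned to $Q$. ∎

### 7.3 A Kraft-type inequality

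We use the following standard facts about the intrinsic volumes $V_0,\dots,V_d$ of compact convex sets [10, 17]. Each $V_j$ is nonnegative, monotone under inclusion, invariant under rigid motions and homogeneous of degree $j$, with $V_j(\emptyset)=0$. On nonempty sets $V_0=1$, and $V_d$ is volume. If a hyperplane $H$ bounds the closed half-spaces $H^\pm$, then
$$V_j(K\cap H^+)+V_j(K\cap H^-)=V_j(K)+V_j(K\cap H). \tag{6}$$
If $F\subset H$ and $I$ is a segment of length $h$ orthogonal to $H$, then for $j<d$,
$$V_{j+1}(F+I)=V_{j+1}(F)+hV_j(F). \tag{7}$$

Let $\ell(t)$ be the number of local nodes among the strict ancestors of $t$.

**Theorem 6.** There is $C_1=C_1(d,\kappa)\ge1$ such that every antichain $\mathcal A$ satisfies
$$\sum_{t\in\mathcal A}2^{-\ell(t)}\le C_1k^d .$$

*Proof.* Associate a closed convex region with each node by setting $K(P)=\mathbb R^d$ and
$$K(L)=K(t)\cap\{\varphi\le0\},\qquad K(R)=K(t)\cap\{\varphi\ge0\}.$$
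By Assumption 1, $t\subset K(t)$. For a ball $B$ of radius $\rho>0$, put $U_j(K;B)=\rho^{-j}V_j(K\cap B)$, and define
$$u_j=\sup_{B,\mathcal A}\ \sum_{t\in\mathcal A}2^{-\ell(t)}U_j(K(t);B).$$
The supremum is over all balls and antichains. Taking $B\supset P$ shows that it suffices to bound $u_0$.

Fix $B$ and $\mathcal A$. Complete $\mathcal A$ to a pruning, and reach that pruning from the root one split at a time. The sum starts at $b_j=V_j(B(0,1))$. A local split does not increase it, since $V_j$ is monotone and the weights are halved. At a structural split, (6) gives the increase exactly. Therefore
$$\sum_{t\in\mathcal A}2^{-\ell(t)}U_j(K(t);B)\le b_j+\sum_{t\text{ structural}}2^{-\ell(t)}U_j(K(t)\cap H(t);B). \tag{8}$$
In particular $u_d\le b_d$.

Now let $j<d$. Fix a ball $Q$ from Lemma 5, with radius $\sigma$. The balls $B$ and $Q$ may be far apart and of very different sizes. We average them with weights that equalize their radii:
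$$\theta=\frac{\sigma}{\rho+\sigma},\qquad h=\theta\rho=(1-\theta)\sigma,\qquad B'=\theta B+(1-\theta)Q .$$
The set $B'$ is a ball of radius $2h$, and it depends only on $B$ and $Q$.

Let $t$ be assigned to $Q$. Put $F=K(t)\cap H(t)\cap B$ and $I=[\mu_L,\mu_R]\subset K(t)\cap Q$. By convexity,
$$\theta F+(1-\theta)I\subset K(t)\cap B' .$$
The left side is a right prism with base $\theta F$ and height $(1-\theta)\delta\ge\lambda h$. By (7),
$$V_{j+1}(K(t)\cap B')\ge\lambda h\,\theta^jV_j(F)=\lambda h^{j+1}U_j(K(t)\cap H(t);B).$$
Equivalently,
$$U_j(K(t)\cap H(t);B)\le\frac{2^{j+1}}{\lambda}\,U_{j+1}(K(t);B').$$
By Lemma 5(b), the nodes assigned to $Q$ contribute at most $2^dJu_{j+1}/\lambda$ to (8). Thus
$$u_j\le b_j+(k-1)\frac{2^dJ}{\lambda}\,u_{j+1}.$$
Iterating from $j=d-1$ down to $j=0$ proves the theorem. ∎

### 7.4 Proofs of the upper bounds

*Proof of Theorem 1.* For $i\ge0$, stop each path from the root at its $(i+1)$st local node, or at a singleton if there is no such node. This defines a pruning $\mathcal A_i$. Its nodes have $\ell(t)\le i$, so Theorem 6 gives $|\mathcal A_i|\le2^iC_1k^d$.

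Each local node belongs to only one $\mathcal A_i$, and singletons have gain zero. By Lemma 4, for every integer $D\ge1$ there is $i<D$ with
$$\sum_{t\in\mathcal A_i}\Delta^*(t)\le\frac{A_d}{\kappa D}\,\mathrm{OPT}_k .$$
Also $\sum_{t\in\mathcal A_i}\mathrm{OPT}_k(t)\le\mathrm{OPT}_k$. Lemma 1(a), Lemma 1(b) and Lemma 3 now show that, whenever $N\ge2^DC_1k^d/\kappa$,
$$\operatorname{cost}(\mathcal P_N)\le\min\left\{1+\frac{A_dk}{\kappa D},\ \frac{2dA_d(1+\log n)}{\kappa D}\right\}\mathrm{OPT}_k. \tag{9}$$
Take $D=\lfloor\log_2(\kappa N/(C_1k^d))\rfloor$. If $N\ge(2C_1/\kappa)^2k^d$, then $D\ge\frac12\log_2(N/k^d)\ge1$. This proves the first claim.

Now let $d=1$. The regions of an antichain are intervals with disjoint interiors. For a node assigned to $Q$, the interval $K(t)\cap Q$ has length at least $\lambda\sigma$. By Lemma 5, the entire tree has at most $2J(k-1)/\lambda$ structural nodes. Apply Lemma 3 with these nodes as $\mathcal S$, and then Lemma 4 with $A_1=60$. ∎

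*Proof of Theorem 2.* If $\mathrm{OPT}_k=0$, use Theorem 1. Otherwise we enlarge $Z$ by the exponential grids of Har-Peled and Mazumdar [8].

Let $0<\varepsilon\le1$ and $r_0=\sqrt{\mathrm{OPT}_k/n}$. Every data point has $r(x)\le r_0\sqrt n$. For each $z\in Z$ and $0\le i\le\lceil\log_2\sqrt n\rceil$, take an $(\varepsilon2^ir_0/3)$-net of $B(z,2^ir_0)$ with at most $(1+6/\varepsilon)^d$ points. Together these nets have $k'\le C(d)\,k\varepsilon^{-d}\log2n$ points.

Each $x\in P$ is within $\frac\varepsilon3\max\{r_0,2r(x)\}$ of a net point. Hence $\mathrm{OPT}_{k'}\le\varepsilon^2\,\mathrm{OPT}_k$. Choose $\varepsilon^2=\kappa/(2dA_d(1+\log n))$, and apply the second bound in (9) with $D=1$ and with $k'$ in place of $k$. ∎

### 7.5 Proofs of the lower bounds

Both constructions are weighted product sets $P=T_1\times\cdots\times T_d$ with $0\in T_j$. A *box of order $j$* is a set
$$t=\{a_1\}\times\cdots\times\{a_{j-1}\}\times I\times T_{j+1}\times\cdots\times T_d,$$
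where $I$ consists of at least two consecutive elements of $T_j$. Write its points as $(a,u,y)$, with $u\in I$, and call $(a,u,0)$ the *base point* of $(a,u,y)$. In each construction we prove the following property.

$(\ast)$ Every optimal split of a box of order $j$ is a threshold on coordinate $j$.

For $j=d$ the points are collinear, and $(\ast)$ follows from Lemma 2. By induction from the root, $(\ast)$ implies that every node of an exact tree is a box or a singleton.

*Proof of Theorem 3.* Let $q=\lceil k/d\rceil-1\ge1$, so that $dq+1\le k$. Put $G=(q+1)^d$ and $\eta=1/(300G^2q^2)$. For an integer $\Lambda\ge2$, take
$$T_j=\{0,\Lambda^j,2\Lambda^j,\dots,q\Lambda^j\}.$$
The *level* of a point is the index of its last nonzero coordinate, and the origin has level $0$. A point of level $i$ has weight $w_i=\eta^i\Lambda^{-2i}$.

Consider an optimal split of a box of order $j$. Its base points have weight at least $w_j$, and one of them is at distance at least $\Lambda^j/2$ from $\mu$. By (2), $m\delta^2\ge\eta^j/4$. All points of the box except possibly one have weight at most $w_j$, so $m\le Gw_j$. Lemma 2 gives
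$$m|\varphi(a,u,0)|\ge\frac{\eta^j}{64G}\qquad(u\in I).$$

For $i>j$, the $i$th coordinate is nonnegative, and it is positive only at points of weight at most $w_i$. Therefore $m|v_i|\le\sum_{x\in t}w(x)x_i\le Gqw_i\Lambda^i$. It follows that
$$m|\varphi(a,u,y)-\varphi(a,u,0)|\le2Gq^2\sum_{i>j}\eta^i\le4Gq^2\eta^{j+1}=\frac{\eta^j}{75G}.$$
Every point thus lies on the same side as its base point. The base points are collinear, so $(\ast)$ holds.

A pruning with fewer than $G$ parts contains a box, and so costs at least $\eta^d/4$. For comparison, put centers at the $dq+1$ points of $P$ on the coordinate axes. A point of level $i$ has squared distance at most $2q^2\Lambda^{2i-2}$ from a center. Hence $\mathrm{OPT}_k\le2Gq^2/\Lambda^2$.

Take the least integer $\Lambda$ with $\Lambda^2>8Gq^2\Gamma\eta^{-d}$. This gives the required ratio. Dividing the weights by $w_d$ makes them integers, with sum at most $G(\Lambda^2/\eta)^d\le(k\Gamma)^{C(d)}$. ∎

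The second construction adds $D$ levels of splits that the optimal centers ignore. Each level doubles the number of strips, while the optimal cost grows only linearly in $D$.

*Proof of Theorem 4.* First suppose that $k>2d$. Let
$$q=\lfloor(k-1)/(2d)\rfloor\ge k/(4d),\qquad D=\lceil\log_2(N/q^d)\rceil\ge1 .$$

**Step 1: the data.** Divide an initial segment of the positive integers into consecutive blocks $S_1<\cdots<S_d$, with $|S_{d-1}|=q2^D$ and $|S_j|=q$ otherwise. For a large integer $\Lambda$, let
$$T_j=\{0\}\cup\{\pm\Lambda^s:s\in S_j\}.$$
A point $x\ne0$ has *scale* $s$ if $\max_i|x_i|=\Lambda^s$, and the origin has scale $0$. A point of scale $s$ has weight $g_s\Lambda^{-2s}$. The positive integers $g_s$ do not depend on $\Lambda$ and are defined as follows.

- For $s=0$ and for $s\in S_d$, let $g_s=1$.
- For the $i$th element $s$ of $S_{d-1}$, let $g_s$ be $32$ times the largest power of two dividing $i$.
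- For $j=d-2,\dots,1$ in turn, let $g_s$ on $S_j$ be $3|P|$ times the largest value of $g$ on later blocks.

All asymptotics below are as $\Lambda\to\infty$. They are uniform over boxes and splits, because the number of these does not depend on $\Lambda$.

In a box of order $j$, let $u_0$ be the unique element of $I$ of least absolute value. Call $(a,u_0,0)$ the *core*, and let $s_0$ be its scale. Every other point of the box has a larger scale. Thus every subset containing the core has mean $O(\Lambda^{s_0})$.

For $j<d$, let $g^*$ be the largest $g_s$ among the scales of the base points other than the core. Let $\Theta$ be the maximum, over $s\in S_{j+1}\cup\cdots\cup S_d$, of $g_s$ times the number of points of scale $s$ in the box. We claim that
$$g^*>2\Theta. \tag{10}$$
This is immediate for $j\le d-2$. For $j=d-1$ we have $\Theta=2|I|$. The set $I\setminus\{u_0\}$ contains $h\ge|I|/4$ elements of one sign with consecutive indices. One of these indices is divisible by a power of two exceeding $h/2$. Hence $g^*>16h\ge4|I|$.

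**Step 2: the direction of an optimal split.** Consider any split of a box of order $j<d$, with the core in $L$. Let $s$ be the least scale in $R$, and let $e$ be the coordinate vector of its block. Let $n_+$ and $n_-$ count the points of scale $s$ in $R$ whose coordinate along $e$ is positive and negative, respectively. These points dominate the weight of $R$, and points of larger scale contribute $o(\Lambda^{-s})$ to its first moment. So
$$m=(n_++n_-+o(1))\,g_s\Lambda^{-2s},\qquad \mu_R=\Lambda^s\left(\frac{n_+-n_-}{n_++n_-}\,e+o(1)\right),\qquad \mu_L=o(\Lambda^s).$$
The gain tends to $g_s(n_+-n_-)^2/(n_++n_-)$.

If $s$ lies in a block after $S_j$, this limit is at most $\Theta$. If $s\in S_j$, then $n_\pm\le1$. Splitting off a suitable base point gives the limit $g^*$. By (10), for large $\Lambda$ every optimal split has $s\in S_j$, $g_s=g^*$ and $n_++n_-=1$.

By reflection, assume $n_+=1$. The first $j-1$ coordinates of $v$ vanish, and
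$$v_j=(1+o(1))\Lambda^s,\qquad \varphi(a,u,0)=2uv_j-(1+o(1))\Lambda^{2s}.$$
Each $u\in I$ satisfies $u\ge\Lambda^s$ or $u\le\Lambda^{s-1}$. Hence $\beta=\min_{u\in I}|\varphi(a,u,0)|$ satisfies
$$m\beta\ge g^*-o(1). \tag{11}$$

**Step 3: the split has no tilt.** Let $v'$ consist of the last $d-j$ coordinates of $v$. Suppose that $v'\ne0$, and put $\rho=\beta/(2|v'|)$. Since $\varphi(a,u,y)=\varphi(a,u,0)+2\langle y,v'\rangle$, the points $(a,u,y)$ and $(a,u,-y)$ lie on the same side whenever $|y|<\rho$.

The weighted box is symmetric under $y\mapsto-y$, so the last $d-j$ coordinates of $\mu$ vanish. In the identity $mv=\sum_{x\in R}w(x)(x-\mu)$, the $y$-components of the points with $|y|<\rho$ cancel. Therefore
$$m|v'|\le\sum_{x\in t,\ |y|\ge\rho}w(x)|y| .$$
Let $s'$ be the least scale that occurs in this sum. Then $\rho\le(1+o(1))\Lambda^{s'}$, and the sum is at most $(\Theta+o(1))\Lambda^{-s'}$. Thus $m\beta=2m|v'|\rho\le2\Theta+o(1)$. This contradicts (10) and (11) for large $\Lambda$. So $v'=0$, which proves $(\ast)$.

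**Step 4: the costs.** Call a set $\{a\}\times T_d$ a *fiber*. With $W=(2q+1)^{d-2}$, the number of fibers is $F=W(2^{D+1}q+1)$. Note that $qF\ge2^Dq^d\ge N$.

By $(\ast)$, each part of a pruning is a union of fibers or an interval of one fiber. Refining a pruning with at most $N$ parts by the fibers therefore gives at most $F+N$ intervals, and does not increase the cost. In each interval, every point other than the core contributes $1+o(1)$ to the cost. The pruning thus costs at least
$$(2q+1)F-(F+N)-o(1)\ge qF-o(1)\ge2^{D+1}q^2W .$$

For comparison, mark all scales in the blocks other than $S_{d-1}$, and the scales in $S_{d-1}$ whose index is divisible by $2^D$. Put centers at the origin and at the two axis points of each marked scale. This uses $2dq+1\le k$ centers.

A point of marked scale costs $o(1)$. An unmarked scale $s$ has $2W$ points, each of which costs at most $g_s+o(1)$. The values $g_s$ on unmarked scales sum to $32qD2^{D-1}$. Hence
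$$\mathrm{OPT}_k\le32\,WqD2^D+o(1).$$
For large $\Lambda$, the ratio is at least $q/(17D)\ge c'(d)\,k/\log(N/k^d)$, for some $c'(d)>0$.

**Step 5: the constant term.** For any $k$, take the collinear set $\{0,\pm\Lambda,\dots,\pm\Lambda^N\}$ with all $g_s=1$. Its nodes are intervals. As in Step 4, every pruning with at most $N$ parts costs at least $N+1-o(1)$, whereas $\mathrm{OPT}_k\le2N$. This gives ratio at least $1/2$, which suffices for $k\le2d$. For $k>2d$, use the better of the two constructions. Each has more than $k$ distinct points, so $\mathrm{OPT}_k>0$. ∎

## A Supplemental material

### A.1 Proof of Theorem 5

We first show that each child of an optimal split can do with one center fewer.

**Lemma 6.** In any dimension, an optimal split of $t$ satisfies, for every $j\ge2$,
$$\mathrm{OPT}_{j-1}(L)+\mathrm{OPT}_{j-1}(R)\le(257j)^2\,\mathrm{OPT}_j(t).$$

*Proof.* Let $E=\mathrm{OPT}_j(t)$. If $\Delta^*(t)<16E$, then Lemma 1(a) gives $\operatorname{cost}(t)\le(1+16j)E$, which suffices. So assume that $E\le m\delta^2/16$.

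Fix an optimal partition of $t$ into at most $j$ parts, and let $c(x)$ be the mean of the part containing $x$. By (2),
$$\sum_{x\in t}w(x)|c(x)-\mu|^2\le jm\delta^2. \tag{12}$$
Let $h$ be the signed distance to $H$, with $h(\mu_R)=\delta/2$. By the Cauchy–Schwarz inequality, the mean of $c(x)$ over $R$ is within $\sqrt{E/m}\le\delta/4$ of $\mu_R$. The mean of $h(c(x))$ over $R$ is therefore at least $\delta/4$.

Since $|h(\mu)|\le\delta/2$, a center $c$ outside $B(\mu,16j\delta)$ has
$$h(c)\le2|c-\mu|\le\frac{|c-\mu|^2}{8j\delta}.$$
By (12), such centers contribute at most $\delta/8$ to that mean. Hence some center $c^+\in B(\mu,16j\delta)$ has $h(c^+)\ge\delta/8$. By symmetry, some center $c^-$ in the same ball has $h(c^-)\le-\delta/8$.

Every $x\in L$ satisfies $|x-c^+|\ge\delta/8$, and so
$$|x-c^-|\le|x-c^+|+32j\delta\le257j\,|x-c^+|.$$
In $L$, delete $c^+$ and reassign its points to $c^-$. Do the reverse in $R$. Each squared distance grows by a factor of at most $(257j)^2$. ∎

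*Proof of Theorem 5.* For $N<2^{k-1}$, apply Theorem 3 with $d=k-1$.

For the converse, it suffices to take $N=2^{k-1}$ and to assume that the tree has not been exhausted. Let $\mathcal S$ be the set of internal nodes of depth less than $k-1$, so that $|\mathcal S|\le N-1$. Applying Lemma 6 at successive depths gives
$$E:=\sum_{t\notin\mathcal S}\Delta(t)\le(257k)^{2k}\,\mathrm{OPT}_k .$$
If the algorithm splits only nodes of $\mathcal S$, then it splits all of them, and its cost is $E$. Otherwise it makes a split of gain at most $E$. By (3), every unsplit node then has gain at most $2E$. In either case,
$$\operatorname{cost}(\mathcal P_N)\le E+2|\mathcal S|E\le2^kE\le(400k)^{2k}\,\mathrm{OPT}_k .\qquad∎$$

### A.2 Splitting the cluster of largest cost

Some implementations select the cluster of largest cost rather than largest gain [12]. Theorems 3 and 4 apply to this rule unchanged. Theorem 2 holds for it with one more factor of $\log2n$, as follows.

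Theorem 2 supplies a pruning $\mathcal A$ with $N_0=O(k^d(\log2n)^{d(d+2)/2})$ parts and cost at most $\mathrm{OPT}_k$. Put $b=2d(1+\log n)/\kappa$. Run the largest-cost rule for $p\ge(1+b)N_0$ splits, assuming that the tree is not exhausted. Let $\tau$ be the cost of the last cluster split.

Every final cluster costs at most $\tau$. Every split cluster cost at least $\tau$, so its gain was at least $\tau/b$ by Lemma 1(b). At most $N_0$ final clusters are strict ancestors of nodes of $\mathcal A$, and at least $p-N_0$ splits took place at or below nodes of $\mathcal A$. The final cost is therefore at most
$$N_0\tau+\operatorname{cost}(\mathcal A)-(p-N_0)\tau/b\le\mathrm{OPT}_k .$$
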